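# On The Cost of the Next Reason

Claude

*Autonomous unpublished manuscript*

**Abstract.** The complete reason behind a decision can be extracted from a Decision-DNNF circuit in linear time. We ask how quickly its sufficient reasons can be listed. Given $k$ of them, we find another, or certify that none remains, in time $8^k\,\mathrm{poly}(N)$, where $N$ is the sum of $k$, the circuit size and the number of features. For OBDDs and SDDs, we do so in time $N^{O(\sqrt k)}$. Under the Exponential Time Hypothesis, both exponents are optimal up to constant factors, the first already for free binary decision diagrams. Our constructions also rule out output-polynomial enumeration from OBDDs unless $\mathrm P=\mathrm{NP}$.

## 1 Introduction

Darwiche and Hirth [7] showed how to turn a Decision-DNNF circuit and an instance into a *reason circuit*, whose prime implicants are the sufficient reasons for the decision. The transformation takes linear time, and most of their queries then take polynomial time. One such query checks a statement "the decision was made because $\tau$," which holds when $\tau$ is the only sufficient reason. They also give an algorithm that lists all sufficient reasons. They note that the earlier algorithm of [22] can miss reasons and has no known complexity bound. Their algorithm misses none, but its running time is left open too.

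Suppose a bank gives Maya $k$ sufficient reasons for its decision on her loan, and she asks whether there is another. For $k=1$, this is the "because" query. Answering it repeatedly lists the reasons one at a time. We determine how its cost grows with $k$. In the table below, $N$ is the sum of $k$, the circuit size and the number of features, and the last column assumes the Exponential Time Hypothesis (ETH).

| Classifier | Achievable time | Impossible time |
|---|---|---|
| Decision-DNNF, FBDD | $8^k\,\mathrm{poly}(N)$ (Theorem 1) | $2^{o(k)}\,\mathrm{poly}(N)$ (Theorem 2) |
| OBDD, SDD | $N^{O(\sqrt k)}$ (Theorem 3) | $N^{o(\sqrt k)}$ (Theorem 4) |

Our main result is the second row. Ordered and free diagrams both yield reason circuits in linear time, yet only the ordered ones allow a square root in the exponent.

The closest earlier work we know is by de Colnet and Marquis [10]. They proved that *all* prime implicants of a Decision-DNNF circuit can be listed in incremental polynomial time. They also proved that listing sufficient reasons, even from an OBDD or a decision tree, is at least as hard as listing the minimal transversals of a hypergraph. That problem has a quasi-polynomial algorithm [12], which applies to decision trees. Their result therefore leaves room for a quasi-polynomial algorithm on OBDDs and Decision-DNNF circuits. Ours exclude this under ETH and identify the right exponents. Other work lists explanations from compiled circuits using an NP oracle [16], or proves NP-hardness for monotone classifiers that have not been compiled [21].

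Section 2 fixes notation, and Section 3 characterizes incomplete lists of reasons. Section 4 treats Decision-DNNF circuits. Section 5 gives the algorithm for OBDDs and SDDs, and Section 6 gives the matching lower bound. Section 7 concludes.

## 2 Decisions, Flips and Sufficient Reasons

A classifier is a Boolean function $\Delta$ over a set $F$ of $n$ features. We fix an instance $\alpha$. Following [7], we write $\Delta_\alpha$ for $\Delta$ when the decision $\Delta(\alpha)$ is positive, and for $\neg\Delta$ when it is negative.

For $T\subseteq F$, let $\alpha^T$ be the result of flipping the features in $T$. We say that $T$ *sticks* if $\Delta(\alpha^T)=\Delta(\alpha)$, and that it *reverses* otherwise. We say that $T$ *satisfies* a gate when $\alpha^T$ does. A set *meets* another if they intersect, and *misses* it otherwise.

**Definition 1 (Sufficient Reason [7, 22]).** A set $S\subseteq F$ is *sufficient* if it meets every reversing set. A *sufficient reason*, or simply a *reason*, is a minimal sufficient set.

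Thus $S$ is sufficient exactly when the values that $\alpha$ gives to $S$ imply $\Delta_\alpha$.

A DNNF circuit is built from literals, constants, or-gates and and-gates, where the inputs of an and-gate share no features. It is a Decision-DNNF circuit if each or-gate has the form $(X\wedge\mu)\vee(\neg X\wedge\nu)$. A free binary decision diagram (FBDD) tests each feature at most once on each path, and an OBDD also uses the same order on all paths. Both are special cases of Decision-DNNF circuits. DNNF circuits can be conditioned and tested for satisfiability in linear time [9]. As in [7], a Decision-DNNF circuit is assumed to represent $\Delta_\alpha$. Sufficiency can then be tested in polynomial time using the reason circuit.

**Definition 2 (Next Reason).** The *next reason problem* takes a circuit of size $s$, an instance $\alpha$ and a list $\mathcal H$ of $k\ge1$ reasons for the decision. It asks for a reason outside $\mathcal H$, or for the answer that $\mathcal H$ is *complete*. We let $N=s+n+k$.

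Any sufficient set can be shrunk to a reason in polynomial time, by dropping features while it remains sufficient. Shrinking $F$ gives a first reason.

Algorithm 1 of [7] can take exponential time even when there is just one reason. Let $n\ge4$ be even, and suppose $T$ sticks iff $|T|=0$ or $2\le|T|\le n/2$. This classifier has an OBDD of size $O(n^2)$, and $F$ is the only reason. The algorithm nevertheless builds $\binom{n-2}{n/2}$ terms at the node reached by flipping the first two features.

Our lower bounds use a standard consequence of ETH: satisfiability of a 3-CNF with $c$ clauses cannot be decided in time $2^{o(c)}$ [19]. Padding allows us to assume that each clause has three distinct variables.

## 3 Gaps in a List of Reasons

A *transversal* of $\mathcal H$ is a set that meets every member of $\mathcal H$. By Definition 1, every reversing set is a transversal. A member $E\in\mathcal H$ is a *private reason* of $x\in T$ if $E\cap T=\{x\}$. A transversal is minimal iff each of its features has a private reason.

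**Definition 3 (Gap).** A *gap* is a minimal transversal of $\mathcal H$ that sticks.

The next criterion is a form of the known duality between sufficient reasons and contrastive explanations [17, 8]. It also underlies the joint generation of prime implicants and implicates [1, 15].

**Proposition 1.** *The list $\mathcal H$ is incomplete iff it has a gap. If $T$ is a gap, shrinking $F\setminus T$ gives a reason outside $\mathcal H$.*

*Proof.* A reason $S\notin\mathcal H$ contains no member of $\mathcal H$, so $F\setminus S$ is a transversal. Any minimal transversal inside $F\setminus S$ misses $S$ and therefore sticks.

Conversely, let $T$ be a gap. Its proper subsets are not transversals, so they stick too. Hence $F\setminus T$ is sufficient. It contains no member of $\mathcal H$ because $T$ meets them all. ∎

Suppose Maya has all of $X_1,\ldots,X_4$, and her bank uses
$$\Delta=(X_1\wedge X_3)\vee(X_2\wedge X_4)\vee(X_1\wedge X_4).$$
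She is given the reasons $\{X_1,X_3\}$ and $\{X_2,X_4\}$. Of their four minimal transversals, only $\{X_2,X_3\}$ sticks. This gap reveals the missing reason $\{X_1,X_4\}$.

A minimal transversal has at most $k$ features, so exhaustive search takes time $N^{O(k)}$. We now improve on this.

## 4 Decision-DNNF Circuits

### 4.1 Finding a Gap

The following algorithm is a dynamic program over subsets of $\mathcal H$. The number of hyperedges was used as a parameter for explicitly given hypergraphs in [11].

**Theorem 1.** *The next reason problem for Decision-DNNF circuits can be solved in time $8^k\,\mathrm{poly}(N)$.*

*Proof.* Make all and-gates binary and smooth the circuit, so that the inputs of each or-gate mention the same features and the output mentions all features. This takes polynomial time and leaves a DNNF circuit [9].

For $\mathcal P\subseteq\mathcal H$, call $T$ *admissible* if each feature of $T$ lies in a member of $\mathcal P$, and no member of $\mathcal P$ contains two features of $T$. An admissible transversal is minimal. Conversely, a minimal transversal is admissible when $\mathcal P$ consists of the reasons it meets exactly once. We try all $2^k$ choices of $\mathcal P$.

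The *footprint* of a set is the collection of members of $\mathcal H$ that it meets. Subsets of admissible sets are admissible. The union of two disjoint admissible sets is admissible iff their footprints share no member of $\mathcal P$, and its footprint is the union of theirs.

For each gate and footprint, we store one admissible subset of the gate's features that has this footprint and satisfies the gate, if one exists. These tables are immediate for literals and constants. An or-gate merges the tables of its inputs. An and-gate tries the at most $4^k$ pairs of entries from its inputs. By induction and the preceding paragraph, all attainable footprints are found. A gap exists iff, for some $\mathcal P$, the output has an entry with footprint $\mathcal H$. Such an entry is a gap, and Proposition 1 applies. ∎

### 4.2 A Matching Lower Bound

An exponent linear in $k$ is needed even when every listed reason has only two features.

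**Theorem 2.** *From a 3-CNF $\phi$ with $c$ clauses, one can construct in polynomial time an FBDD of size $O(c^2)$, an instance, and a list of $12c$ reasons of size two, such that the list is complete iff $\phi$ is unsatisfiable. Under ETH, the next reason problem for FBDDs therefore has no $2^{o(k)}\,\mathrm{poly}(N)$ algorithm.*

*Proof.* For each of the $3c$ occurrences $o$ of a literal in $\phi$, introduce five features and put four sets in $\mathcal H$:
$$\{a_o,b_o\},\qquad\{b_o,z_o\},\qquad\{z_o,b'_o\},\qquad\{b'_o,a'_o\}.$$
Call $T$ an *encoding* if:

1. $T$ contains every $z_o$;
2. for some assignment to the variables of $\phi$, we have $b_o\in T$ exactly when occurrence $o$ is false;
3. every clause has an occurrence $o$ with $b'_o\in T$.

Let $\alpha$ set all features to false. Define $\Delta(\alpha^T)=0$ iff $T$ is a transversal that is not an encoding. Then $\Delta(\alpha)=1$.

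*The FBDD.* We first read the features $z_o$ in a fixed order. Once we find one outside $T$, we know that $T$ is not an encoding. The position of that feature also determines all values read so far. We then check whether $T$ is a transversal by reading the remaining features one occurrence at a time. Each of these $3c$ branches has $O(c)$ nodes.

If all $z_o$ are in $T$, only the pairs $\{a_o,b_o\}$ and $\{b'_o,a'_o\}$ remain to be met. We read the former grouped by the variables of $\phi$, and then the latter grouped by its clauses. A constant number of bits suffices to track whether every pair is met and whether Conditions 2 and 3 hold. This branch also has $O(c)$ nodes.

*The reasons.* Every reversing set is a transversal, so the members of $\mathcal H$ are sufficient. Given a feature $x$, choose an occurrence $o$ to which it does not belong. The set $F\setminus\{x,z_o\}$ reverses and misses $x$. No singleton is therefore sufficient, and the members of $\mathcal H$ are reasons.

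*The gaps.* These are the minimal transversals that are encodings. In a gap, $z_o$ has a private reason, so $b_o$ and $b'_o$ cannot both be present. The occurrences in Condition 3 are thus true under the assignment in Condition 2, and $\phi$ is satisfiable.

Conversely, given a satisfying assignment, take $\{a_o,z_o,b'_o\}$ for each true occurrence and $\{b_o,z_o,a'_o\}$ for each false one. The union is a minimal transversal and an encoding. Proposition 1 completes the proof. ∎

## 5 OBDDs and SDDs

The last construction uses different feature orders on different branches. A common order gives us more to work with, since all reversing sets must then pass through few nodes at each cut of the order. We exploit this by first splicing known reasons across cuts. If this produces no new reason, we show that every gap has a short description at every cut.

### 5.1 Layered Circuits

We treat OBDDs and Sentential Decision Diagrams (SDDs) together. A *vtree* is a full binary tree whose leaves are the features.

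**Definition 4 (Layered Circuit).** A *layered circuit* has a set of gates at each node of a vtree. A gate at a leaf is a constant or a literal of that feature. A gate at an internal node is a disjunction of conjunctions $q'\wedge q''$, where $q'$ and $q''$ are gates at the left and right child. The *width* $w$ is the largest number of gates at a node.

An OBDD is an SDD over a right-linear vtree, and an SDD can be negated in polynomial time without changing its vtree [6]. A gate can be copied to the ancestors of its vtree node by repeatedly conjoining it with the constant $1$. From an OBDD or SDD we thus obtain, in polynomial time, a layered circuit with root gates for both $\Delta_\alpha$ and $\neg\Delta_\alpha$. This is a DNNF circuit. We can test whether $S$ is sufficient by fixing its features as in $\alpha$ and checking that $\neg\Delta_\alpha$ becomes unsatisfiable.

When a vtree node is understood, $L$ denotes the features below it and $R=F\setminus L$.

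**Proposition 2.** *Suppose $T$ satisfies a root gate $g$. At every vtree node there is a gate $q$, satisfied by $T\cap L$, such that $P\cup(T\cap R)$ satisfies $g$ whenever $P\subseteq L$ satisfies $q$.*

*Proof.* Descend from $g$ to the node, each time choosing a conjunction satisfied by $T$. Let $q$ be the gate reached. The conjuncts off this path mention only features in $R$, so they remain true when $T\cap L$ is replaced by $P$. ∎

We use four parameters:
$$d=\max\{2,\lceil k^{1/4}\rceil\},\qquad m=\min\{j\ge1:d^j>w\},\qquad r=9md^2,\qquad h=\lceil18\ln(k+1)\rceil.$$
We have $k\le d^4$, $d^2\le4\sqrt k$ and $w<d^m\le wd$. Since $(3/2)^{9d^2}\ge d$ and $k+1\le d^5$, it follows that
$$w(2/3)^r<1,\qquad\quad (k+1)^r\le(wd)^{45d^2}=N^{O(\sqrt k)}.\tag{1}$$

### 5.2 Splicing Reasons

For $\mathcal I\subseteq\mathcal H$, write $L(\mathcal I)=L\cap\bigcup\mathcal I$ and $R(\mathcal I)=R\cap\bigcup\mathcal I$.

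**Definition 5 (Splice).** The *splice* of $\mathcal I,\mathcal J\subseteq\mathcal H$ at a vtree node is $L(\mathcal I)\cup R(\mathcal J)$. Its *order* is $|\mathcal I|+|\mathcal J|$. It is *fresh* if it contains no member of $\mathcal H$. The list $\mathcal H$ is *closed* if no fresh splice of order at most $r$, at any node, is sufficient.

In Maya's example, take $L=\{X_1,X_2\}$. Splicing her first reason with her second gives $\{X_1,X_4\}$, which is fresh and sufficient. Her list is not closed.

For a gate $q$, let $\mathcal C_q$ consist of the members of $\mathcal H$ that are met by every $P\subseteq L$ satisfying $q$. Membership in $\mathcal C_q$ takes one conditioning and one satisfiability test. A collection $\mathcal C$ *separates* $(\mathcal I,\mathcal J)$ if $\mathcal I\cap\mathcal C=\emptyset$ and $\mathcal J\subseteq\mathcal C$.

**Proposition 3.** *Suppose $\mathcal H$ is closed. If the splice of $(\mathcal I,\mathcal J)$ at a node is fresh and has order at most $r$, then $\mathcal C_q$ separates $(\mathcal I,\mathcal J)$ for some gate $q$ at that node.*

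*Proof.* The splice is not sufficient, so some reversing set $T$ misses it. Apply Proposition 2 to $T$ and $\neg\Delta_\alpha$ to obtain $q$.

If $E\in\mathcal I$, then $T\cap L$ satisfies $q$ and misses $E$, so $E\notin\mathcal C_q$. If $E\in\mathcal J$, then $T\cap R$ misses $E$. For every $P\subseteq L$ satisfying $q$, the set $P\cup(T\cap R)$ reverses and so meets $E$. Hence $P$ meets $E$, and $E\in\mathcal C_q$. ∎

### 5.3 Short Descriptions of Gaps

The two sides of a minimal transversal must cooperate in two ways. Together they must meet all listed reasons, and each must leave private reasons for the features of the other. We describe both requirements succinctly.

For the first, we use the minimax argument behind boosting by majority [13].

**Proposition 4.** *Suppose $\mathcal H$ is closed and $T$ is a transversal. At every node there are gates $q_1,\ldots,q_h$, not necessarily distinct, with the following property. If $\mathcal C$ consists of the reasons lying in more than half of $\mathcal C_{q_1},\ldots,\mathcal C_{q_h}$, then $T\cap L$ meets every member of $\mathcal C$, and $T\cap R$ meets every member of $\mathcal H\setminus\mathcal C$.*

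*Proof.* Let $\mathcal I$ and $\mathcal J$ be the members of $\mathcal H$ missed by $T\cap L$ and by $T\cap R$, respectively. They are disjoint, and we need $\mathcal C$ to separate them. We may assume that their union is nonempty. Call $q$ *correct* on $E\in\mathcal I$ if $E\notin\mathcal C_q$, and on $E\in\mathcal J$ if $E\in\mathcal C_q$.

Any splice of subsets of $\mathcal I$ and $\mathcal J$ misses the transversal $T$, so it is fresh. By Proposition 3, for any $r$ or fewer members of $\mathcal I\cup\mathcal J$, some gate is correct on all of them.

Consider any distribution on $\mathcal I\cup\mathcal J$. If each gate were correct with probability at most $2/3$, the probability that some gate is correct on $r$ independent samples would be at most $w(2/3)^r<1$. This contradicts the previous paragraph. By the minimax theorem, there is therefore a distribution on gates that is correct on each $E\in\mathcal I\cup\mathcal J$ with probability at least $2/3$.

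Draw $h$ gates independently from it. By Hoeffding's inequality, the probability that at most half are correct on a given $E$ is at most $e^{-h/18}\le1/(k+1)$. A union bound over at most $k$ reasons finishes the proof. ∎

The second requirement is the source of the square root. One side may have $k$ features, each needing a private reason. We show that the other side can respect all these needs by avoiding just $r$ reasons. The proof uses the sampling identity of Gärtner and Welzl [14], which abstracts an argument of Clarkson [4].

**Proposition 5.** *Suppose $\mathcal H$ is closed and $T$ is a minimal transversal. At every node there are $\mathcal I,\mathcal J\subseteq\mathcal H$, each of size at most $r$, such that:*

1. *$T$ misses $R(\mathcal J)$, and each $x\in T\cap L$ has a private reason $E$ with $E\cap R\subseteq R(\mathcal J)$;*
2. *$T$ misses $L(\mathcal I)$, and each $x\in T\cap R$ has a private reason $E$ with $E\cap L\subseteq L(\mathcal I)$.*

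*Proof.* We prove Part 1. Fix a private reason $E_x$ for each $x\in T\cap L$. These reasons are distinct, so $|T\cap L|\le k$. For $X\subseteq T\cap L$, let $\mathcal H_X=\{E_x:x\in X\}$. Note that $T$ misses $R(\mathcal H_X)$.

Say that $X$ *covers* $x$ if some private reason $E$ of $x$, not necessarily $E_x$, has $E\cap R\subseteq R(\mathcal H_X)$. A set covers its own members, and enlarging it preserves covering. It suffices to find a set of size at most $r$ that covers all of $T\cap L$.

Call $X$ *irredundant* if no $x\in X$ is covered by $X\setminus\{x\}$. Subsets of irredundant sets are irredundant. Build a graph on $T\cap L$ as follows: for each $E\in\mathcal H$ with $E\cap T\subseteq L$ and $|E\cap T|\ge2$, join one pair of features in $E\cap T$. This graph has at most $k$ edges.

*(Step 1) An irredundant set $X$ with $|X|\le r$ has at most $w$ independent subsets.*

Let $I\subseteq X$ be independent and consider the splice
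$$L(\mathcal H_I)\cup R(\mathcal H_{X\setminus I}).$$
Its intersection with $T$ is $I$. Suppose it contains some $E\in\mathcal H$. Then $\emptyset\ne E\cap T\subseteq I$, and independence forces $E\cap T=\{x\}$ for some $x\in I$. Hence $X\setminus I$ covers $x$, contradicting irredundancy.

The splice is therefore fresh. Proposition 3 gives a gate $q$ with $\mathcal C_q\cap\mathcal H_X=\mathcal H_{X\setminus I}$. This equation determines $I$ from $q$, which proves Step 1.

*(Step 2) An irredundant set $X$ spanning $e$ edges has $|X|\le2md+2e/d$.*

At most $2e/d$ members have degree at least $d$ within $X$. Suppose there are $2md$ other members, and let $X'$ consist of exactly that many. Pick $m$ pairwise nonadjacent members of $X'$ in sequence. Each pick excludes at most $d$ members, including itself, so there are always at least $md$ choices. Thus $X'$ has at least
$$(md)^m/m!\ \ge\ d^m\ >\ w$$
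independent subsets. Since $X'$ is irredundant and $|X'|\le r$, this contradicts Step 1.

*(Step 3) Let $U\subseteq T\cap L$, and let $S$ include each member of $U$ independently with probability $p>0$. The expected number of members of $U$ not covered by $S$ is at most*
$$2md/p+2kp/d.\tag{2}$$

For $x\in U$, let $\pi_x$ be the probability that $S\setminus\{x\}$ does not cover $x$. The expectation in question is at most $\sum_x\pi_x$.

Let $X$ consist of those $x\in S$ not covered by $S\setminus\{x\}$. The event $x\in S$ is independent of $S\setminus\{x\}$, so $\mathbb E|X|=p\sum_x\pi_x$. The set $X$ is irredundant, and it spans at most $kp^2$ edges in expectation. Step 2 gives $\mathbb E|X|\le2md+2kp^2/d$, and (2) follows.

*(Step 4) Sample twice.*

First sample $S_1$ from $T\cap L$ with $p=d^{-2}$, and let $U_1$ be the features it leaves uncovered. By (2) and $k\le d^4$,
$$\mathbb E|S_1|\le d^2,\qquad\mathbb E|U_1|\le2md^3+2d\le4md^3.$$
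Next sample $S_2$ from $U_1$ with $p=d^{-1}$, and let $U_2$ be the members of $U_1$ it leaves uncovered. Then
$$\mathbb E|S_2|\le4md^2,\qquad\mathbb E|U_2|\le2md^2+2d^2\le4md^2.$$
The set $X=S_1\cup S_2\cup U_2$ always covers $T\cap L$, and its expected size is at most $9md^2=r$. Choose an outcome with $|X|\le r$ and take $\mathcal J=\mathcal H_X$.

For Part 2, exchange $L$ and $R$. Step 1 then uses the splice $L(\mathcal H_{X\setminus I})\cup R(\mathcal H_I)$ and obtains $\mathcal C_q\cap\mathcal H_X=\mathcal H_I$, which again determines $I$. The other steps are unchanged. ∎

We can now combine the two descriptions.

**Definition 6 (Signature).** A *signature* at a node is a tuple $(q,\mathcal C,\mathcal I,\mathcal J)$. Here $q$ is a gate at the node, $\mathcal C$ is the majority of $\mathcal C_{q_1},\ldots,\mathcal C_{q_h}$ for some gates at the node, and $\mathcal I,\mathcal J\subseteq\mathcal H$ each have size at most $r$. A set $P\subseteq L$ *fits* the signature if:

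- (a) $P$ satisfies $q$;
- (b) $P$ meets every member of $\mathcal C$;
- (c) $P$ misses $L(\mathcal I)$;
- (d) for each $x\in P$, some $E\in\mathcal H$ has $E\cap P=\{x\}$ and $E\cap R\subseteq R(\mathcal J)$.

Fitting can be tested in polynomial time. By (1) and $h=O(\sqrt k)$, the signatures at a node can be generated from a list of
$$M\le w^{h+1}(k+1)^{2r}=N^{O(\sqrt k)}\tag{3}$$
choices.

**Proposition 6.** *Suppose $\mathcal H$ is closed and $T$ is a gap. At every node, $T\cap L$ fits a signature such that $P\cup(T\cap R)$ is a gap for every $P$ fitting that signature.*

*Proof.* Take $q$ from Proposition 2 applied to $\Delta_\alpha$, take $\mathcal C$ from Proposition 4, and take $\mathcal I,\mathcal J$ from Proposition 5. Then $T\cap L$ fits.

Let $P$ fit, and put $T'=P\cup(T\cap R)$. By (a), $T'$ sticks. By (b) and Proposition 4, it is a transversal. For $x\in P$, the reason given by (d) is private in $T'$, because $T$ misses $R(\mathcal J)$. For $x\in T\cap R$, the private reason given by Proposition 5 remains private in $T'$, by (c). Hence $T'$ is minimal. ∎

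### 5.4 Computing the Next Reason

We keep one partial solution for each signature, as is customary in dynamic programming over decomposition trees; see, e.g., [3].

> **Algorithm 1: NEXT**
>
> **Input:** A layered circuit for $\Delta_\alpha$ and $\neg\Delta_\alpha$, the instance $\alpha$, and the list $\mathcal H$.
>
> 1. Try every splice of order at most $r$ at every node. If one is fresh and sufficient, shrink it and return the result.
> 2. Visit the vtree bottom-up. The *candidates* at a leaf $x$ are $\emptyset$ and $\{x\}$. At an internal node, they are the unions of a set kept at the left child and a set kept at the right child. For each signature, keep one candidate that fits it, if there is one.
> 3. If a set $T$ kept at the root is a gap, shrink $F\setminus T$ and return the result. Otherwise report that $\mathcal H$ is complete.

**Theorem 3.** *The next reason problem for OBDDs and SDDs can be solved deterministically in time $N^{O(\sqrt k)}$.*

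*Proof.* Any reason returned by Algorithm 1 is new, by freshness or by Proposition 1. Suppose the algorithm passes Line 1, so that $\mathcal H$ is closed. We prove the following by induction on the vtree: for every gap $T$, some set $P$ kept at the current node makes $P\cup(T\setminus L)$ a gap.

First, some candidate $P_0$ has this property. At a leaf, take $P_0=T\cap L$. At an internal node, apply the induction hypothesis to $T$ at the left child, and then to the resulting gap at the right child. Let $P_0$ be the union of the two kept sets.

Now apply Proposition 6 to the gap $P_0\cup(T\setminus L)$. Since $P_0$ fits the resulting signature, the algorithm keeps some $P$ that fits it. Then $P\cup(T\setminus L)$ is a gap, completing the induction.

At the root we have $L=F$. Hence a gap is kept whenever one exists, and Line 3 is correct.

Line 1 tries at most $(k+1)^{2r}$ splices per node. Line 2 compares at most $M^2$ candidates with $M$ signatures per node. The time bound follows from (1) and (3). ∎

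Repeated calls list $k$ reasons, or all of them if there are fewer, in total time $N^{O(\sqrt k)}$.

## 6 A Hard OBDD Classifier

Proposition 5 suggests where hard instances lie. About $\sqrt k$ features can be made pairwise adjacent in its graph, and each can have about $\sqrt k$ private reasons to choose from. We use these choices to encode a satisfying assignment.

Encoding satisfiability through minimality is familiar from the hardness of extending a set to a minimal transversal [2] and of generating prime implicants of monotone formulas [15]. Packing logarithmically many constraints into one choice follows [20]. Here the entire classifier must also have a small OBDD.

**Theorem 4.** *From a 3-CNF $\phi$ with $c\ge2$ clauses, one can construct in polynomial time an OBDD of size $O(c^3)$, an instance, and a list of $\Theta(c^2/\log^2c)$ reasons, such that the list is complete iff $\phi$ is unsatisfiable. Under ETH, the next reason problem for OBDDs therefore has no $N^{o(\sqrt k)}$ algorithm.*

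*Proof.* Let $g=\lceil(\log_2c)/6\rceil$. Split the clauses into $\lceil c/g\rceil$ groups of at most $g$ clauses. Add one extra group consisting of a clause on three new variables, which does not affect satisfiability. There are now $t=\Theta(c/\log c)$ groups.

Introduce a *selector* feature $z_i$ for each group, and two separate *literal* features $x^+,x^-$ for each variable $x$. Let $\mathcal G_i$ contain the assignments to the variables of group $i$ that satisfy the group. We write each assignment as the set of literal features that it makes true. Members of $\mathcal G_i$ have the same size, which is at least three, and $|\mathcal G_i|\le8^g\le8\sqrt c$. The list $\mathcal H$ consists of
$$\{z_i,z_j\}\ \ (i<j),\qquad\{x^+,x^-\}\ \ (x\text{ a variable}),\qquad\{z_i\}\cup G\ \ (G\in\mathcal G_i).$$
Its length is $k=\binom t2+O(c+t\sqrt c)=\Theta(c^2/\log^2c)$.

Let $\alpha$ set all features to false. Define $\Delta(\alpha^T)=0$ iff $T$ is a transversal that omits a selector. Then $\Delta(\alpha)=1$.

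*The OBDD.* A transversal omits at most one selector. We therefore read the selectors first, and output $1$ unless exactly one of them, say $z_i$, is omitted. We then read the pairs $x^+,x^-$ in a fixed order, and output $1$ if a pair is missed. Along the way, we remember $i$ and the values of the at most $6g$ literal features of group $i$. At the end, we output $0$ iff $T$ meets every member of $\mathcal G_i$. The size is $O(t^2+tc\,2^{6g})=O(c^3)$.

*The reasons.* Each member of $\mathcal H$ is sufficient, since reversing sets are transversals. For minimality, we give a reversing set that misses what remains after any one feature is deleted.

- For any selector $z_i$ and literal feature $\ell$, the set $F\setminus\{z_i,\ell\}$ reverses. This handles the members of size two.
- Suppose we delete $\ell\in G$ from $\{z_i\}\cup G$. The complement of $\{z_i\}\cup(G\setminus\{\ell\})$ reverses. Indeed, $G$ contains no pair $\{x^+,x^-\}$, and $G\setminus\{\ell\}$ is too small to contain a member of $\mathcal G_i$.
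- Suppose we delete $z_i$ from $\{z_i\}\cup G$. Thanks to the extra group, some group $j$ shares no variable with group $i$. The complement of $\{z_j\}\cup G$ reverses.

*The gaps.* These are the minimal transversals that contain every selector. Let $T$ be one. A literal feature in $T$ can have only its pair $\{x^+,x^-\}$ as a private reason. Hence $T$ contains exactly one feature from each pair, and the literal features outside $T$ form an assignment. A private reason of $z_i$ must be $\{z_i\}\cup G$ with $G\in\mathcal G_i$ and $G\cap T=\emptyset$. The assignment therefore satisfies every group.

Conversely, given an assignment satisfying every group, take all selectors and all false literal features. This is a transversal in which every feature has a private reason, so it is a gap. Proposition 1 gives the stated equivalence.

Finally, $N$ is polynomial in $c$, so $\sqrt k\log N=O(c)$. An $N^{o(\sqrt k)}$ algorithm would decide $\phi$ in time $2^{o(c)}$. ∎

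**Corollary 1.** *Deciding whether a list of sufficient reasons is complete is coNP-complete for OBDDs. Unless $\mathrm P=\mathrm{NP}$, no algorithm lists all sufficient reasons from an OBDD in time polynomial in its input and output.*

*Proof.* A gap certifies incompleteness and can be checked in polynomial time. Theorem 4 gives hardness. Given an output-polynomial algorithm, run it for the time its bound allows when there are exactly $k$ reasons. The list is complete iff the algorithm halts within this time and outputs exactly that list. ∎

## 7 Conclusion

We extended the "because" query from one reason to $k$ reasons. Its cost is at most $8^k\,\mathrm{poly}(N)$ for Decision-DNNF circuits and $N^{O(\sqrt k)}$ for OBDDs and SDDs. Under ETH, neither exponent can be improved by more than a constant factor. We did not optimize these constants. The hard OBDDs have size polynomial in $k$, and the first algorithm remains the better one for OBDDs when $k$ is very small relative to the circuit.

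The results also show a limit on what compilation provides. All prime implicants of a Decision-DNNF circuit can be listed in incremental polynomial time [10], and those explaining a given decision can be captured by a circuit in linear time [7, 5]. Listing only the latter in output-polynomial time would imply $\mathrm P=\mathrm{NP}$, even for OBDDs.
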